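\documentclass[reqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,upgreek,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\newcommand{\As}[1]{\textbf{A}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\Pbar}{\overline{\mathrm{P}}}
\newcommand{\Fam}{\mathsf{E}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{t_\star}

\title{On the integration time in the geometric ergodicity\\ of Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

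\begin{document}
\maketitle

\begin{abstract}
This paper studies how long the trajectories of Metropolis-adjusted Hamiltonian Monte Carlo (HMC) can be if the sampler is to remain geometrically ergodic. For potentials of quadratic growth, Durmus, Moulines and Saksman proved geometric ergodicity when $hT^{3/2}$ is small, where $h$ is the step size and $T$ the number of leapfrog steps. Under their assumptions, we first show that it is enough for $hT$ to be small, and that the rate of convergence is $\exp\{-c(hT)^2n\}$, with constants free of $h$ and $T$. We then consider regular potentials which are convex at infinity, with Hessian bound $L$. For small $h$, the critical integration time over this class is $\uppi/(2\sqrt L)$ if the step size is fixed and $(1+\uppi/2)/\sqrt L$ if it is random. Finally, for perturbations of a Gaussian target, geometric ergodicity holds for every $T$ and every non-resonant $h$ below the stability limit of the integrator. We show that neither the order of the rate nor any of these three thresholds can be improved.
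\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) originates in lattice field theory \cite{duane} and is now a standard sampling method in statistics; see \cite{neal,bss} for surveys. Its proposals follow a numerical Hamiltonian trajectory. The method improves on diffusive samplers because the duration of this trajectory can be kept of order one, however small the step size. It is therefore desirable to have convergence theorems which cover this regime.

Let $\pi$ be a probability measure on $\R^d$ with density proportional to $\rme^{-U}$, where $U\in C^1(\R^d)$, and let $H(q,p)=U(q)+\nr p^2/2$. For a step size $h>0$, the leapfrog trajectory issued from $(q_0,p_0)=(q,p)$ is
\begin{equation}\label{eq:leap}
q_{k+1}=q_k+hp_k-\tfrac{h^2}{2}\nabla U(q_k),\qquad
p_{k+1}=p_k-\tfrac h2\{\nabla U(q_k)+\nabla U(q_{k+1})\}.
\end{equation}
For $T\in\N^*$, the proposal, the energy error and the acceptance probability are
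\[
F_{h,T}(q,p)=q_T,\qquad \Delta_{h,T}(q,p)=H(q_T,p_T)-H(q,p),\qquad \alpha_{h,T}=1\wedge \rme^{-\Delta_{h,T}}.
\]
We call $S=hT$ the \emph{integration time}. With $\xi$ a standard Gaussian vector in $\R^d$, the HMC kernel is
\[
\Pk_{h,T}f(q)=\E\big[\alpha_{h,T}(q,\xi)f(F_{h,T}(q,\xi))+\{1-\alpha_{h,T}(q,\xi)\}f(q)\big].
\]
It is reversible with respect to $\pi$ \cite{neal}. The choice $T=1$ gives the Metropolis Adjusted Langevin Algorithm (MALA).

Livingstone et al.\ \cite{lbbg} obtained geometric ergodicity of HMC under an implicit condition on the acceptance region. Conditions bearing only on $U$ were found by Durmus, Moulines and Saksman \cite[Theorem~9]{dms}. Their theorem has three parts. If $U$ grows like $\nr q^m$ with $1<m<2$, every pair $(h,T)$ is allowed. If $m=2$, they require $hT^{3/2}<\bar S$ for some small $\bar S$, so that the integration time must vanish as $T\to\infty$. If $U$ is a perturbation of a quadratic form, they require $hT<\bar S$. The dependence of the rate on $(h,T)$ is not addressed.

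Later work has enlarged the range of parameters for which HMC is ergodic, extended the results of \cite{dms} to the No-U-Turn sampler, and given necessary conditions on the tails \cite{dgksv,gruffaz}. For MALA, the dependence of the geometric rate on the step size is known \cite{dm}. There is also a large literature on mixing times of adjusted HMC; see \cite{bez,cdwy} and, for random integration times, \cite{bourabee}. These bounds are explicit in the dimension. However, they hold on bounded sets or from well-chosen initial laws, with a step size that decreases with the size of the set or with the target error, and so they do not give geometric ergodicity of a fixed kernel. As far as we know, the restrictions on $(h,T)$ in \cite[Theorem~9]{dms} have not been relaxed.

We improve all three parts of that theorem. Without any further assumption on $U$, we replace $hT^{3/2}$ by $hT$, and we prove that the relaxation time is of exact order $(hT)^{-2}$ for all $m\in(1,2]$. For perturbations of a quadratic form, we remove the bound on the integration time altogether.

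We then ask for the best value of $\bar S$ when $m=2$ and the Hessian of $U$ lies asymptotically between $0$ and $L$. This class contains the homogeneous potentials which are the main examples of \cite{dms}. Gaussian targets suggest that the answer is the first resonance time $\uppi/\sqrt L$. In fact, it is $\uppi/(2\sqrt L)$. After that time, a trajectory coming from the tails may have crossed the centre of the distribution, where the leapfrog grid can resonate with the potential. Drawing the step size at random averages out this effect, and the answer becomes $(1+\uppi/2)/\sqrt L$. This constant comes from a sharp inequality for Hamiltonian flows in convex potentials, which appears to be new.

Section~\ref{sec:fixed} contains the results for a fixed step size, and Section~\ref{sec:random} those for a random step size. The inequality for convex potentials is established in Section~\ref{sec:flow}, which can be read on its own. The remaining proofs occupy Section~\ref{sec:proofs}.

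\subsection*{Notations}
We write $\nr\cdot$ for the Euclidean norm and the induced operator norms, $\B(x,r)$ for the closed ball, and $\Leb$ for the Lebesgue measure. The $k$-th differential of $U$ is $D^kU$, and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of a symmetric matrix. For $V\ge1$ and a signed measure $\mu$, set $\nr\mu_V=\sup_{|f|\le V}|\mu(f)|$; the case $V=1$ is written $\nr\mu_{\mathrm{TV}}$. A kernel $\Pk$ is \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $M$ such that $\nr{\Pk^n(q,\cdot)-\pi}_{\mathrm{TV}}\le M(q)\rho^n$ for all $n$ and $\pi$-almost all $q$. Finally,
\[
V_a(q)=\exp(a\nr q),\qquad \ts=1+\uppi/2 .
\]

\section{Geometric ergodicity of HMC with a fixed step size}\label{sec:fixed}

We begin with a criterion which gives geometric ergodicity uniformly over a set of parameters. Let $m\in(1,2]$.

\begin{assumption}[$m$]\label{A:lip}
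$\nabla U$ is Lipschitz and $\sup_q\nr{\nabla U(q)}/(1+\nr q)^{m-1}<\infty$.
\end{assumption}

A set $\Fam$ of pairs $(h,T)$ on which $S=hT$ is bounded is called \emph{admissible} if there are $\eta,R>0$ such that the following conditions hold.
\begin{enumerate}[(C1)]
\item $\nr{F_{h,T}(q,0)}\le\nr q-\eta S^2\nr q^{m-1}$ whenever $(h,T)\in\Fam$ and $\nr q\ge R$.
\item $\Delta_{h,T}(q,p)\le0$ whenever $(h,T)\in\Fam$, $\nr q\ge R$ and $\nr p\le\eta S\nr q^{m-1}$.
\item For all $S_0,K>0$ there is $K'$ such that $\B(0,1)\subset F_{h,T}(q,\B(0,K'))$ whenever $(h,T)\in\Fam$, $S\ge S_0$ and $\nr q\le K$.
\end{enumerate}

\begin{proposition}\label{prop:crit}
Assume \As{A:lip}$(m)$ and let $\Fam$ be admissible. For every $a>0$ there are $c,C>0$ such that, for all $(h,T)\in\Fam$, $q\in\R^d$ and $n\in\N$,
\begin{equation}\label{eq:main}
\nr{\Pk_{h,T}^n(q,\cdot)-\pi}_{V_a}\le C\,\rme^{-c(hT)^2n}\,V_a(q).
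\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-crit}.
\end{proof}

The next two assumptions are the assumptions \textbf{A}2 and \textbf{A}3 of \cite{dms}.

\begin{assumption}[$m$]\label{A:rad}
There are $A_1>0$ and $A_2\in\R$ with $\ps{\nabla U(q)}{q}\ge A_1\nr q^m-A_2$ for all $q$.
\end{assumption}

\begin{assumption}[$m$]\label{A:reg}
$U\in C^3(\R^d)$, and there are $A_3,A_4>0$ such that
\begin{enumerate}[(i)]
\item $\nr{D^kU(q)}\le A_3(1+\nr q)^{m-k}$ for $k=2,3$ and all $q$;
\item $D^2U(q)\{\nabla U(q)^{\otimes2}\}\ge A_4\nr q^{3m-4}$ for all $q$ outside some ball.
\end{enumerate}
\end{assumption}

Integration along rays shows that \As{A:reg}$(m)$ implies \As{A:lip}$(m)$. To obtain explicit thresholds when $m=2$, we use two more conditions. Let $L>0$.

\begin{assumption}[$L$]\label{A:cvx}
As $\nr q\to\infty$, $\liminf\lambda_{\min}(\nabla^2U(q))\ge0$ and $\limsup\lambda_{\max}(\nabla^2U(q))\le L$.
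\end{assumption}

\begin{assumption}\label{A:equi}
The maps $x\mapsto rD^3U(rx)$, $r\ge1$, are equicontinuous on every compact subset of $\R^d\setminus\{0\}$.
\end{assumption}

Condition \As{A:equi} holds if $\nr{D^4U(q)}\le C(1+\nr q)^{-2}$. Both conditions hold for the potentials of \cite[Proposition~6]{dms} with $m=2$. Indeed, outside a ball these are the sum of a $C^3$ squared gauge function of a convex body and of a remainder whose $k$-th differential is $o(\nr q^{2-k})$, $k=2,3$. Our last assumption is weaker than the assumption \textbf{A}4 of \cite{dms}.

\begin{assumption}\label{A:gauss}
$\nabla U$ is Lipschitz, and $\nabla U(q)=\Sigma q+o(\nr q)$ as $\nr q\to\infty$ for a symmetric positive definite matrix $\Sigma$.
\end{assumption}

Under \As{A:gauss}, the set of \emph{resonant} step sizes is
\[
\mathsf R_T=\big\{2\lambda^{-1/2}\sin(k\uppi/(2T))\ :\ \lambda\text{ an eigenvalue of }\Sigma,\ 1\le k\le T-1\big\}.
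\]
It has at most $d(T-1)$ elements. Here is the main result of this section.

\begin{theorem}\label{thm:main}
In each of the following cases, for every $a>0$ there are $c,C>0$ such that \eqref{eq:main} holds for all $(h,T)\in\Fam$, $q\in\R^d$ and $n\in\N$.
\begin{enumerate}[(a)]
\item \As{A:rad}$(m)$ and \As{A:reg}$(m)$ hold with $m\in(1,2)$, and $\Fam=\{hT\le\bar S\}$, where $\bar S>0$ is arbitrary.
\item \As{A:rad}$(2)$ and \As{A:reg}$(2)$ hold, and $\Fam=\{hT\le\bar S\}$ for some $\bar S>0$ depending only on $U$.
\item \As{A:rad}$(2)$, \As{A:reg}$(2)$, \As{A:cvx}$(L)$ and \As{A:equi} hold, and $\Fam=\{hT\le\bar S,\ h\le h_0\}$, where $\bar S<\uppi/(2\sqrt L)$ is arbitrary and $h_0>0$ depends only on $U$ and $\bar S$.
\item \As{A:gauss} holds, and $\Fam=\{(h,T)\}$, where $T\in\N^*$ and $h\in(0,2/\sqrt{\lambda_{\max}(\Sigma)})\setminus\mathsf R_T$ are arbitrary.
\end{enumerate}
\end{theorem}
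\begin{proof}
Section~\ref{sec:pf-main} shows that $\Fam$ is admissible in each case, so Proposition~\ref{prop:crit} applies.
\end{proof}

The rate in \eqref{eq:main} and the ranges of parameters are optimal in the following sense.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item Assume \As{A:rad}$(m)$ and \As{A:reg}$(m)$ and let $\bar S>0$. There is $C$ with the following property. If $hT\le\bar S$ and $\nr{\Pk_{h,T}^n(q,\cdot)-\pi}_{V_a}\le M\rho^nV_a(q)$ for some $a,M,\rho>0$ and all $q,n$, then $\rho\ge1-C(hT)^2$.
\item Let $\varepsilon\in(0,1)$. There is $U\in C^\infty(\R)$ with $|U''-1|\le\varepsilon$, satisfying \As{A:rad}$(2)$, \As{A:reg}$(2)$, \As{A:cvx}$(1+\varepsilon)$ and \As{A:equi}, with the following property. For every $\delta>0$ there is $h_0>0$ such that $\Pk_{h,T}$ is not geometrically ergodic if $h\le h_0$ and $\uppi/2+\delta\le hT\le\uppi$.
\item Under \As{A:gauss}, $\Pk_{h,T}$ is not geometrically ergodic if $h>2/\sqrt{\lambda_{\max}(\Sigma)}$. The same is true if $h\in\mathsf R_T$ and $U(q)=\ps{\Sigma q}{q}/2$.
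\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-sharp}.
\end{proof}

Parts (a), (b) and (d) of Theorem~\ref{thm:main} imply the three parts of \cite[Theorem~9]{dms}. By Theorems~\ref{thm:main} and \ref{thm:sharp}(a), one relaxation time costs of the order of $1/(h^2T)$ gradient evaluations. For $m=2$ and $h\to0$, this is $h^{-2}$ for MALA, at best $h^{-4/3}$ in the range covered by \cite{dms}, and $h^{-1}$ in the range covered here. For $T=1$, a bound of the form \eqref{eq:main}, with explicit constants and a different weight, was proved in \cite{dm} under convexity conditions at infinity. For Gaussian perturbations, \cite{dgksv} proves ergodicity for every $T$ and almost every $h$. Theorems~\ref{thm:main}(d) and \ref{thm:sharp}(c) decide whether the convergence is geometric, for all but finitely many $h$. The obstructions in Theorem~\ref{thm:sharp}(c) are the classical instability and resonance of the leapfrog scheme \cite{neal,bss}.

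The constants in \eqref{eq:main} depend on $U$ and $d$, and we do not track this dependence. The threshold $\uppi/(2\sqrt L)$ is sharp over the class considered, although a particular target may allow longer trajectories. We make no claim for parameters exactly equal to a threshold.

\section{Geometric ergodicity of HMC with a random step size}\label{sec:random}

A common remedy for resonances is to draw the step size afresh from an interval at each iteration \cite{mackenzie,neal}. For $0<S_1<S_2$ and $T\in\N^*$, the resulting kernel is
\[
\Pbar_T=\frac1{S_2-S_1}\int_{S_1}^{S_2}\Pk_{s/T,T}\rmd s .
\]
The interval $[S_1,S_2]$ may be arbitrarily short. If it lies beyond $\uppi/(2\sqrt L)$, Theorem~\ref{thm:sharp}(b) shows that every kernel in the mixture can fail to be geometrically ergodic. Nevertheless, as long as $S_1<\ts/\sqrt L$, a fixed proportion of the step sizes behaves well at each point of the tails.

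\begin{proposition}\label{prop:jitter}
Assume \As{A:reg}$(2)$ and \As{A:cvx}$(L)$, and let $0<S_1<S_2\le\ts/\sqrt L$. There is $\eta>0$ such that, if $T\ge1/\eta$, $\nr q\ge1/\eta$ and $\nr p\le1$, then
\[
\Leb\big\{s\in[S_1,S_2]\ :\ \Delta_{s/T,T}(q,p)\le0,\ \ U(F_{s/T,T}(q,p))\le U(q)-\eta\nr q^2\big\}\ge\eta .
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-jitter}.
\end{proof}

\begin{theorem}\label{thm:random}
\begin{enumerate}[(a)]
\item Assume \As{A:rad}$(2)$, \As{A:reg}$(2)$ and \As{A:cvx}$(L)$. Let $S_1<(1+\uppi/2)/\sqrt L$, $S_2>S_1$ and $V(q)=1+\nr q^2$. There are $T_0$, $C$ and $\rho<1$ such that, for all $T\ge T_0$, $q\in\R^d$ and $n\in\N$,
\[
\nr{\Pbar_T^n(q,\cdot)-\pi}_V\le C\rho^nV(q).
\]
\item Let $1+\uppi/2<S_1<S_2<3+\uppi/2$. There is a strongly convex $U\in C^\infty(\R)$, satisfying \As{A:rad}$(2)$, \As{A:reg}$(2)$, \As{A:cvx}$(1)$ and \As{A:equi}, such that $\Pbar_T$ fails to be geometrically ergodic for every large $T$.
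\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-random}.
\end{proof}

Part (a) does not use \As{A:equi}. For comparison, the result on mixtures in \cite[Theorem~10(b)]{dms} asks that $hT^{3/2}$ be small for every component.

\section{Hamiltonian flows in a convex potential}\label{sec:flow}

In this section $W:\R^d\to\R$ is convex with $L$-Lipschitz gradient, and $y$ solves
\[
\ddot y=-\nabla W(y),\qquad \dot y(0)=0 .
\]
Set $g=\nabla W(y)$ and $v(t)=-\dot y(t)=\int_0^tg$. Conservation of energy gives $W(y(t))\le W(y(0))$ for all $t$. This is the basis of Hamiltonian descent methods in optimization; see \cite{wang} and its references. The acceptance probability of HMC depends instead on whether the norm of the \emph{gradient} has decreased.

\begin{theorem}\label{thm:flow}
If $0<t\sqrt L\le1+\uppi/2$, then $\nr{g(t)}\le\nr{g(0)}$. The inequality is strict unless $g$ is constant in a neighbourhood of $0$. The constant $1+\uppi/2$ cannot be increased.
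\end{theorem}

Replacing $W$ by $W/L$ and $y$ by $y(\cdot/\sqrt L)$, we may take $L=1$ in the proofs. Then, by \cite[Theorem~2.1.5]{nesterov},
\begin{equation}\label{eq:interp}
I(x',x):=W(x')-W(x)-\ps{\nabla W(x)}{x'-x}-\tfrac12\nr{\nabla W(x')-\nabla W(x)}^2\ge0 .
\end{equation}
Adding $I(x,x')$ gives $\ps{\nabla W(x')-\nabla W(x)}{x'-x}\ge\nr{\nabla W(x')-\nabla W(x)}^2$. The function $g$ is locally Lipschitz, and it follows that
\begin{equation}\label{eq:coco}
\ps{\dot g}{v+\dot g}\le0\quad\text{almost everywhere.}
\end{equation}
We shall integrate \eqref{eq:interp} and \eqref{eq:coco} against suitable weights. This way of deriving tight bounds is borrowed from the performance estimation of optimization algorithms \cite{dt,thg}. We first need a lemma, whose first part is a form of Rauch's comparison theorem.

\begin{lemma}\label{lem:rauch}
\begin{enumerate}[(i)]
\item If $0<t\sqrt L<\uppi$, then $\nr{v(t)}\le t\nr{g(0)}$, strictly unless $g$ is constant on $[0,t]$.
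\item If $\nabla W(0)=0$, $g(0)\ne0$ and $0<t\sqrt L<\uppi/2$, then $0<\nr{y(t)}<\nr{y(0)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:coco} and the Poincar\'e--Wirtinger inequality on $[0,t]$,
\[
\ps{v(t)}{g(t)}\le\int_0^t(\nr g^2-\nr{\dot g}^2)\le\frac{\nr{v(t)}^2}{t}-\Big(1-\frac{t^2}{\uppi^2}\Big)\int_0^t\nr{\dot g}^2 .
\]
The function $\nr{v(t)}^2/t^2$ tends to $\nr{g(0)}^2$ at $0$, and its derivative is $2t^{-2}(\ps vg-\nr v^2/t)$. The claim follows.

(ii) Here $\ps gy\ge\nr g^2$. Since $v(0)=0$ and $\dot v=g$, Wirtinger's inequality gives
\[
\ps{y(t)}{\dot y(t)}=\int_0^t(\nr v^2-\ps gy)\le\Big(\frac{4t^2}{\uppi^2}-1\Big)\int_0^t\nr g^2<0 .
\]
Thus $y$ does not vanish on $(0,\uppi/2)$ and its norm is strictly decreasing there.
\end{proof}

The weights are defined on $[1,\ts]$. Write $u=t-1\in[0,\uppi/2]$ and set
\[
G(t)=2+u-u\cot(u/2)=u+4\sum_{k\ge1}\zeta(2k)\Big(\frac u{2\uppi}\Big)^{2k},\qquad
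\mu=\frac Gt,\quad \nu=\frac{G'}t,\quad \kappa=\frac G{t^2},
\]
where $\zeta$ is the Riemann zeta function. Then $G$ and all its derivatives are nonnegative, and
\[
G(1)=0,\quad G'(1)=1,\quad G(\ts)=2,\quad G'(\ts)=\uppi/2,\quad G''(\ts)=2-\uppi/2 .
\]
The function $G'-tG''=-t^2\nu'$ has derivative $-tG'''\le0$, so it is at least its value $\uppi^2/4-2>2/5$ at $\ts$. Next, $tG'-G=t^2\mu'$ is nondecreasing, $tG'-2G=t^3\kappa'$ is nonincreasing, and both equal $1$ at $t=1$. Hence
\begin{equation}\label{eq:weights}
-\nu'\ge\frac2{5t^2},\qquad \mu'\ge\frac1{t^2},\qquad \kappa'\le\frac1{t^3}.
\end{equation}

\begin{lemma}\label{lem:form}
Let $w:[1,\ts]\to\R^d$ be Lipschitz and let $j(t)=\int_1^tw$. Then
\[
\mathcal Q(w):=\int_1^{\ts}\frac1t\ps{(Gw)'}{w'+j}\rmd t+\frac12\nr{w(1)}^2-\nr{w(\ts)}^2\ge0 .
\]
\end{lemma}
\begin{proof}
It is enough to treat $d=1$. Let $b(t)=1+\sin u-\cos u$. Then $b(1)=0$, $b(\ts)=2$ and $Gb=2b-2u\cos u$. Consequently
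\[
b'+\int_1^tb=t,\qquad (Gb)'=2t\sin u .
\]
The symmetric bilinear form associated with $\mathcal Q$ therefore satisfies
\[
2\mathcal Q(w,b)=\int_1^{\ts}(Gw)'+2\int_1^{\ts}(j''+j)\sin u-4w(\ts)=2w(\ts)+2w(\ts)-4w(\ts)=0
\]
for every $w$. Subtracting a multiple of $b$, we may thus assume that $w(\ts)=0$.

Expand $(Gw)'w'/t=\mu w'^2+\nu ww'$. With all integrals over $[1,\ts]$, integration by parts gives
\begin{align*}
\int\nu ww'&=-\frac12w(1)^2-\frac12\int\nu'w^2,\\
\int\frac{(Gw)'j}{t}&=-\int\mu w^2+\int\kappa wj=-\int\mu w^2+\frac12\kappa(\ts)j(\ts)^2-\frac12\int\kappa'j^2,\\
\int\mu(w'^2-w^2)&=\int\mu(w'+w\tan u)^2+\int\mu'w^2\tan u .
\end{align*}
The last line has no boundary term because $w$ is Lipschitz and vanishes at $\ts$. Summing, and using \eqref{eq:weights} and $\tan u\ge u$, we obtain
\[
2\mathcal Q(w)\ge\int\frac{2u+2/5}{t^2}\,w^2-\int\frac{j^2}{t^3}\ge\frac25\int\frac{w^2}t-\int\frac{j^2}{t^3}.
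\]
By the Cauchy--Schwarz inequality, $j(t)^2\le\frac12(t^2-1)\int_1^{\ts} s^{-1}w(s)^2\rmd s$. Moreover $(t^2-1)/(2t^3)\le3^{-3/2}<1/5$. Hence $\int j^2/t^3\le(\uppi/10)\int w^2/t$, and $\uppi/10<2/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Since $L$ may be increased, it suffices to consider $L=1$ and $t=\ts$. Let $e=v(1)=\int_0^1g$. On $[1,\ts]$ define
\[
w=e-g,\qquad j(t)=\int_1^tw,\qquad z=v+\dot g,\qquad D(t)=\int_0^1I(y(t),y(s))\rmd s\ge0 .
\]
As $v=te-j$, we have $te=z+w'+j$. By \eqref{eq:coco}, $\ps{w'}z\ge0$. Differentiating $D$ gives $D'=\ps{g-e}{\dot y-\dot g}=\ps wz$. Therefore
\begin{align*}
2\ps e{w(\ts)}&=\int_1^{\ts}\frac1t\ps{(Gw)'}{z+w'+j}\\
&=\int_1^{\ts}\mu\ps{w'}z+\int_1^{\ts}\nu D'+\mathcal Q(w)-\frac12\nr{w(1)}^2+\nr{w(\ts)}^2 .
\end{align*}
The weight $\nu$ is positive and decreasing with $\nu(1)=1$, and $D\ge0$, so $\int\nu D'\ge-D(1)$. With Lemma~\ref{lem:form}, this yields
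\begin{equation}\label{eq:phase2}
\nr{g(\ts)}^2=\nr{e-w(\ts)}^2\le\nr e^2+D(1)+\tfrac12\nr{w(1)}^2 .
\end{equation}

It remains to compute $D(1)$. Conservation of energy gives $W(y(1))-W(y(s))=(\nr{v(s)}^2-\nr e^2)/2$. Also
\[
-\int_0^1\ps{g(s)}{y(1)-y(s)}\rmd s=\int_0^1\nr v^2,\qquad
\int_0^1\nr{g(1)-g(s)}^2\rmd s\ge\nr{w(1)}^2,
\]
by Fubini's theorem and Jensen's inequality respectively. Substituting in \eqref{eq:phase2},
\[
\nr{g(\ts)}^2\le\frac12\nr{v(1)}^2+\frac32\int_0^1\nr v^2 .
\]
By Lemma~\ref{lem:rauch}(i), the right-hand side is at most $\nr{g(0)}^2$, and strictly less unless $g$ is constant on $[0,1]$.

For the last claim, take $d=1$, $\beta\in(1,\sqrt2)$ and
\begin{equation}\label{eq:huber}
W'(x)=\max\{-\beta,\min(x,1)\},\qquad y(0)=3/2 .
\end{equation}
Then $y=(3-t^2)/2$ on $[0,1]$, and afterwards $y=\cos u-\sin u$ until the first time $t_\beta$ at which $y=-\beta$. The trajectory then stays in $[-3/2,-\beta)$ during an open time interval of length $2\sqrt{2-\beta^2}/\beta$. On this interval $|g|=\beta>|g(0)|$. As $\beta\downarrow1$, its endpoints tend to $1+\uppi/2$ and $3+\uppi/2$.
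\end{proof}

\section{Proofs}\label{sec:proofs}

Below, $S=hT\le\bar S$, and the indices $h,T$ are often omitted. The letters $c,C$ denote positive constants whose values may vary. They may depend on $U$, $d$, $\bar S$ and other fixed quantities, but not on $h$, $T$, $q$ or $p$. We write $g_k=\nabla U(q_k)$. Summing \eqref{eq:leap} gives
\begin{equation}\label{eq:qk}
q_k=q+khp-h^2\Big\{\frac k2g_0+\sum_{i=1}^{k-1}(k-i)g_i\Big\}.
\end{equation}
The coefficients inside the braces add up to $k^2/2$. Let
\[
\tau(x,x')=U(x')-U(x)-\tfrac12\ps{\nabla U(x)+\nabla U(x')}{x'-x}
\]
be the error of the trapezoidal rule. We have $p_k=(q_{k+1}-q_k)/h+hg_k/2$ and $p_{k+1}=(q_{k+1}-q_k)/h-hg_{k+1}/2$. Expanding the squares and summing over $k$ gives the standard identity
\begin{equation}\label{eq:energy}
\Delta(q,p)=\frac{h^2}8\big(\nr{g_T}^2-\nr{g_0}^2\big)+\sum_{k=0}^{T-1}\tau(q_k,q_{k+1}).
\end{equation}
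In \cite{dms}, the sign of the energy error is controlled one leapfrog step at a time. We work instead with the whole trajectory, through \eqref{eq:energy}. If $U\in C^3(\R^d)$, then
\begin{equation}\label{eq:peano}
\tau(x,x')=-\frac12\int_0^1t(1-t)\,D^3U(x+t(x'-x))\{(x'-x)^{\otimes3}\}\rmd t .
\end{equation}

We use Harris' theorem in the following form \cite{hm}. Let $\mathrm Q$ be a Markov kernel with invariant probability $\pi$, and let $V\ge1$ satisfy $\mathrm QV\le\gamma V+b$ with $\gamma<1$. Suppose that $\mathrm Q(q,\cdot)\ge\varepsilon\mu_0$ on $\{V\le M\}$, for some probability measure $\mu_0$, some $\varepsilon>0$ and some $M>2b/(1-\gamma)$. Then $\nr{\mathrm Q^n(q,\cdot)-\pi}_V\le C\rho^nV(q)$, where $C$ and $\rho<1$ depend only on $\gamma,b,\varepsilon,M$.

Three lemmas are common to the proofs of both sections.

\begin{lemma}\label{lem:basic}
Assume that $\nabla U$ is Lipschitz. Set $N=\nr p+S\nr{g_0}$ and $\Gamma(q,p)=q+Sp-F(q,p)$. Then
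\begin{gather}
\max_{k\le T}\nr{q_k-q}\le CSN,\qquad \max_{k<T}\nr{q_{k+1}-q_k}\le ChN,\qquad |\Delta(q,p)|\le CS^2N^2,\label{eq:basic}\\
\nr{\Gamma(q,p)-\Gamma(q',p')}\le CS^2(\nr{q-q'}+S\nr{p-p'}),\qquad \nr{\Gamma(0,0)}\le CS^2 .\label{eq:gamma}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:qk}, $\nr{q_k-q}\le SN+CSh\sum_{i<k}\nr{q_i-q}$, and the discrete Gr\"onwall lemma gives the first bound. In the same way, two trajectories stay within distance $C(\nr{q-q'}+S\nr{p-p'})$ of each other. Inserting these bounds in \eqref{eq:qk} gives \eqref{eq:gamma} and the second bound in \eqref{eq:basic}.

Finally, $|\tau(x,x')|\le C\nr{x'-x}^2$, so the sum in \eqref{eq:energy} is at most $ChSN^2$ in absolute value. The other term is at most $Ch^2SN(\nr{g_0}+SN)\le Ch^2N^2$ in absolute value, and $h\le S$.
\end{proof}

The next lemma uses a discrete least action principle, as in \cite{cls}.

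\begin{lemma}\label{lem:action}
If $\limsup_{\nr q\to\infty}2U(q)/\nr q^2<8/\bar S^2$, then $\{hT\le\bar S\}$ satisfies \textup{(C3)}.
\end{lemma}
\begin{proof}
Let $\nr q\le K$ and $\nr{q'}\le1$. Consider the paths $x_k=q+(k/T)(q'-q)+u_k$ with $u_0=u_T=0$, and set
\[
J(u)=\frac1h\sum_{k=0}^{T-1}\nr{u_{k+1}-u_k}^2,\qquad \mathcal A(u)=\frac12J(u)-h\sum_{k=1}^{T-1}U(x_k).
\]
For $T\ge2$, the smallest eigenvalue of the discrete Dirichlet Laplacian is $4\sin^2(\uppi/(2T))\ge8/T^2$. Hence $h\sum_k\nr{u_k}^2\le S^2J(u)/8$, which is also true for $T=1$. By assumption, $U(x_k)\le L'\nr{u_k}^2/2+C$ for some $L'\in(0,8/\bar S^2)$. Thus $\mathcal A(u)\ge cJ(u)-C$, whereas $\mathcal A(0)\le C$. So $\mathcal A$ has a minimizer, and it satisfies $\nr{u_k}^2\le SJ(u)\le C$.

At the minimizer, $x_{k+1}-2x_k+x_{k-1}=-h^2\nabla U(x_k)$. Therefore $(x_k)$ is the leapfrog trajectory with initial momentum $p=(x_1-q)/h+h\nabla U(q)/2$. By \eqref{eq:qk}, $S\nr p\le C$, so $\nr p\le C/S_0$ when $S\ge S_0$.
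\end{proof}

\begin{lemma}\label{lem:minor}
Assume that $\nabla U$ is Lipschitz, and let $\mu_0$ be the uniform law on $\B(0,1)$.
\begin{enumerate}[(i)]
\item Let $\Fam\subset\{hT\le\bar S\}$ satisfy \textup{(C3)}. For all $S_0,K>0$ there is $\varepsilon>0$ such that $\Pk_{h,T}(q,\cdot)\ge\varepsilon\mu_0$ whenever $(h,T)\in\Fam$, $S\ge S_0$ and $\nr q\le K$.
\item There is $\sigma_0\in(0,1]$ with the following property. For every $K>0$ there is $\varepsilon>0$ such that $\Pk^n_{h,T}(q,\cdot)\ge\varepsilon\mu_0$ whenever $S\le\sigma_0$, $n=\lfloor\sigma_0^2/S^2\rfloor$ and $\nr q\le K$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use an observation from \cite[Section~4]{dms}. If $f:\R^d\to\R^d$ is $\Lambda$-Lipschitz and $f(\B(0,K'))\supset\B(0,1)$, then for every Borel set $\mathsf A$,
\begin{equation}\label{eq:push}
\Leb(f^{-1}(\mathsf A)\cap\B(0,K'))\ge\Lambda^{-d}\Leb(\mathsf A\cap\B(0,1)),
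\end{equation}
because $f$ multiplies volumes by at most $\Lambda^d$. Part (i) follows with $f=F(q,\cdot)$: by Lemma~\ref{lem:basic}, this map is $C$-Lipschitz and $\alpha(q,p)\ge c$ for $\nr q\le K$, $\nr p\le K'$.

For (ii), let $C_1$ be the constant in \eqref{eq:gamma} for $\bar S=1$, and choose $\sigma_0\le1$ with $C_1\sigma_0^2\le1/6$. Then $\sigma=S\sqrt n$ lies in $[\sigma_0/2,\sigma_0]$. Write the $n$ successive Gaussian momenta as $\xi_i=Z/\sqrt n+\beta_i$, where $Z=n^{-1/2}\sum_i\xi_i$ is standard Gaussian and independent of $\beta=(\beta_i)$. By the inequalities of Doob and Markov, there is $K_1$, depending only on $d$, such that with probability at least $1/2$,
\begin{equation}\label{eq:good}
\max_{k\le n}S\nr{\beta_1+\dots+\beta_k}\le K_1,\qquad \sum_{i=1}^n\nr{\beta_i}^2\le K_1n .
\end{equation}
Fix such a $\beta$. For $z\in\R^d$, put $\xi_i(z)=z/\sqrt n+\beta_i$, $X_0=q$ and $X_k(z)=F(X_{k-1}(z),\xi_k(z))$. Then
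\begin{equation}\label{eq:Xk}
X_k(z)=q+\frac kn\sigma z+S\sum_{i\le k}\beta_i-\sum_{i\le k}\Gamma_i(z),\qquad \Gamma_i(z)=\Gamma(X_{i-1}(z),\xi_i(z)).
\end{equation}
Let $\delta=\sum_{i\le n}\nr{\Gamma_i(z)-\Gamma_i(z')}$. By \eqref{eq:Xk}, $\nr{X_k(z)-X_k(z')}\le\sigma\nr{z-z'}+\delta$ for all $k$. Then \eqref{eq:gamma} gives $\delta\le(2\sigma\nr{z-z'}+\delta)/6$. Hence $z\mapsto X_n(z)-\sigma z$ is $(\sigma/2)$-Lipschitz. It follows that $X_n$ is $2$-Lipschitz, that it is onto by the contraction principle, and that $\nr{X_n(z)-X_n(0)}\ge\sigma\nr z/2$.

Similarly, \eqref{eq:gamma}, \eqref{eq:good} and \eqref{eq:Xk} give $\max_k\nr{X_k(z)}\le C(1+\nr z)+\max_k\nr{X_k(z)}/6$. In particular $\nr{X_n(0)}\le C$, so $X_n(\B(0,K'))\supset\B(0,1)$ for a constant $K'$. For $\nr z\le K'$ all the $X_k(z)$ are bounded, and by \eqref{eq:basic},
\[
\sum_{i=1}^n|\Delta(X_{i-1}(z),\xi_i(z))|\le CS^2\sum_{i=1}^n(1+\nr{\xi_i(z)}^2)\le C .
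\]
Given $\beta$ and $Z=z$, all $n$ proposals are therefore accepted with probability at least $\rme^{-C}$. Apply \eqref{eq:push} to $X_n$ and integrate over the event \eqref{eq:good}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:fixed}}

\subsubsection{Proof of Proposition~\ref{prop:crit}}\label{sec:pf-crit}

Let $\ell(q)=(1+\nr q^2)^{1/2}$ and $V=\rme^{a\ell}$, so that $V_a\le V\le\rme^aV_a$. Let $q^*=F(q,0)$, and let $\varrho(q)=1-\E\alpha(q,\xi)$ be the rejection probability. Note that $\varrho(q)\le\E[\Delta(q,\xi)_+]$.

By \eqref{eq:gamma}, $\nr{F(q,p)-q^*-Sp}\le CS^3\nr p$. The gradient and the Hessian of $\ell$ have norm at most $1$, so $\E\,\ell(F(q,\xi))\le\ell(q^*)+CS^2$. As in \cite{dms}, we now use the Gaussian bound $\E\rme^{f(\xi)}\le\exp\{\E f(\xi)+\Lambda^2/2\}$ for $\Lambda$-Lipschitz $f$ \cite[Sections~5.4 and 5.5]{bgl}. Since $F(q,\cdot)$ is $CS$-Lipschitz, it gives
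\begin{equation}\label{eq:PV}
\Pk V(q)/V(q)\le\exp\{a(\ell(q^*)-\ell(q))+CS^2\}+\varrho(q).
\end{equation}

Suppose that $\nr q\ge R\vee1$ and put $r=\nr q^{m-1}$. By (C1),
\[
\ell(q)-\ell(q^*)=\frac{\nr q^2-\nr{q^*}^2}{\ell(q)+\ell(q^*)}\ge\frac{\eta S^2r}3 .
\]
For large $r$, the first term on the right of \eqref{eq:PV} is thus at most $1-c\,(1\wedge S^2r)$. By (C2), $\Delta(q,p)>0$ only if $\nr p>\eta Sr$, and then $S\nr{g_0}\le C\nr p$ by \As{A:lip}$(m)$. Hence, by \eqref{eq:basic} and Markov's inequality,
\[
\varrho(q)\le CS^2\,\E\big[\nr\xi^2\mathbf 1_{\{\nr\xi>\eta Sr\}}\big]\le C\,(S^2\wedge r^{-2})\le\frac Cr\,(1\wedge S^2r).
\]
Since $S\le\bar S$, we conclude that $\Pk V\le(1-cS^2)V$ outside a ball which does not depend on $(h,T)\in\Fam$. Inside this ball, \eqref{eq:basic} and \eqref{eq:PV} give $\Pk V\le V+CS^2$. So $\Pk V\le\rme^{-cS^2}V+CS^2$ everywhere, and by iteration,
\begin{equation}\label{eq:drift}
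\Pk^kV\le\rme^{-cS^2k}V+C,\qquad k\in\N .
\end{equation}

Let $n_0=\lfloor\sigma_0^2/S^2\rfloor\vee1$. Then $n_0S^2$ is bounded above and away from zero. By \eqref{eq:drift} and Lemma~\ref{lem:minor}, Harris' theorem applies to $\Pk^{n_0}$ with constants which do not depend on $(h,T)\in\Fam$. For $n=kn_0+l$ with $0\le l<n_0$, we obtain
\[
\nr{\Pk^n(q,\cdot)-\pi}_V\le C\rho^k\,\Pk^lV(q)\le C\rho^kV(q)\le C\rme^{-cS^2n}V(q).
\]
This is \eqref{eq:main}.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Case (c) relies on a rescaling. For $r>0$, the leapfrog trajectory of $U$ from $(rx,rv)$ is $r$ times the leapfrog trajectory of $r^{-2}U(r\,\cdot)$ from $(x,v)$, and the energy error is multiplied by $r^2$.

\begin{lemma}\label{lem:blow}
Assume \As{A:reg}$(2)$ and \As{A:cvx}$(L)$. Let $r_n\to\infty$, let $x_n$ be unit vectors, and set $U_n=r_n^{-2}U(r_n\cdot)$. Then
\begin{equation}\label{eq:Un}
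\nr{\nabla^2U_n(x)}\le A_3,\qquad\nr{D^3U_n(x)}\le A_3/\nr x .
\end{equation}
Along a subsequence, $x_n\to x_\infty$ and $U_n\to W$ in $C^1_{\mathrm{loc}}(\R^d)$ and $C^2_{\mathrm{loc}}(\R^d\setminus\{0\})$; under \As{A:equi}, also in $C^3_{\mathrm{loc}}(\R^d\setminus\{0\})$. The limit $W$ is convex, $\nabla W$ is $L$-Lipschitz and $\nabla W(0)=0$. If $y$ and $g$ are defined as in Section~\ref{sec:flow} with $y(0)=x_\infty$, then
\begin{equation}\label{eq:strict}
\nr{g(t)}<\nr{g(0)}\qquad\text{for }0<t\sqrt L\le\ts .
\end{equation}
\end{lemma}
\begin{proof}
The bounds \eqref{eq:Un} follow from \As{A:reg}$(2)$(i). Since $U_n(0)$ and $\nabla U_n(0)$ tend to $0$, the Arzel\`a--Ascoli theorem provides the subsequence. By \As{A:cvx}$(L)$, the eigenvalues of $\nabla^2W$ lie in $[0,L]$ away from the origin. As $\nabla W$ is continuous, $W$ has the stated properties. By \As{A:reg}$(2)$(ii), $\nabla^2W(x_\infty)\nabla W(x_\infty)\ne0$. Since $\dot g(t)=-t\,\nabla^2W(x_\infty)\nabla W(x_\infty)+o(t)$, the function $g$ is not constant near $0$, and Theorem~\ref{thm:flow} gives \eqref{eq:strict}.
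\end{proof}

\noindent\emph{Cases} (a) \emph{and} (b). In case (b) we assume $\bar S\le1$, so that the constants below do not depend on $\bar S$. Let $r=\nr q$ be large, let $\epsilon=S^2r^{m-2}$, and let $\nr p\le\eta Sr^{m-1}$ with $\eta\le1$. The quantity $\epsilon$ can be made uniformly small, by taking $r$ large in case (a) and $\bar S$ small in case (b). By \eqref{eq:basic},
\[
\nr{q_k-q}\le CS^2r^{m-1}=C\epsilon r,\qquad\nr{q_{k+1}-q_k}\le ChSr^{m-1}.
\]
For small $\epsilon$ the trajectory thus stays in $\B(q,r/2)$, where $\nr{D^iU}\le Cr^{m-i}$ for $i=1,2,3$. In particular $\nr{g_k-g_0}\le C\epsilon r^{m-1}$, and \eqref{eq:qk} gives
\[
q_T=q-\tfrac12S^2g_0+O\big((\eta+\epsilon)S^2r^{m-1}\big),\qquad \nr{q_T-q}^2\le C\epsilon S^2r^m .
\]
On $\B(q,r/2)$, the gradient of $\nr{\nabla U}^2$ is $O(r^{2m-3})$ and its Hessian is $O(r^{2m-4})$. Taylor's formula yields
\begin{align*}
\nr{q_T}^2-\nr q^2&=-S^2\ps{g_0}q+O\big((\eta+\epsilon)S^2r^m\big),\\
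\nr{g_T}^2-\nr{g_0}^2&=-S^2D^2U(q)\{g_0^{\otimes2}\}+O\big((\eta+\epsilon)S^2r^{3m-4}\big).
\end{align*}
By \eqref{eq:peano}, $\sum_k|\tau(q_k,q_{k+1})|\le CTr^{m-3}(hSr^{m-1})^3=C\epsilon h^2S^2r^{3m-4}$. Using \As{A:rad}$(m)$, \As{A:reg}$(m)$(ii) and \eqref{eq:energy}, we arrive at
\[
\nr{q_T}^2\le r^2-\{A_1/2-C(\eta+\epsilon)\}S^2r^m,\qquad
\Delta(q,p)\le-\{A_4/8-C(\eta+\epsilon)\}h^2S^2r^{3m-4}.
\]
For small $\eta$ and $\epsilon$, these inequalities imply (C1) and (C2). Lemma~\ref{lem:action} gives (C3), after a further reduction of $\bar S$ in case (b).

\medskip\noindent\emph{Case} (c). By \As{A:cvx}$(L)$, $\limsup 2U(q)/\nr q^2\le L<8/\bar S^2$, so (C3) holds. By case (b), (C1) and (C2) hold on $\{hT\le S_0\}$ for some $S_0>0$. It remains to show that, for some $n$, they hold on $\{S_0\le hT\le\bar S,\ h\le1/n\}$ with $\eta=1/n$ and $R=n$.

Suppose not. Then there are $h_n\to0$, $T_n$ with $h_nT_n\in[S_0,\bar S]$, $r_n\to\infty$, unit vectors $x_n$ and $v_n\to0$ such that the leapfrog trajectory $(q_k)$ of $U_n$ from $(x_n,v_n)$ satisfies
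\begin{equation}\label{eq:contra}
\nr{q_{T_n}}\ge1-\bar S^2/n\qquad\text{or}\qquad\Delta>0 .
\end{equation}
Pass to a subsequence as in Lemma~\ref{lem:blow}, along which also $h_nT_n\to S\in[S_0,\bar S]$. The forces $\nabla U_n$ are uniformly Lipschitz and converge locally uniformly. By Gr\"onwall's lemma, $q_k-y(kh_n)$ and $(q_{k+1}-q_k)/h_n-\dot y(kh_n)$ therefore tend to $0$, uniformly in $k$. By Lemma~\ref{lem:rauch}(ii), $\nr{y(S)}<1$, which excludes the first alternative in \eqref{eq:contra} for large $n$.

The same lemma shows that $y$ avoids the origin on $[0,S]$. So $D^3U_n\to D^3W$ uniformly near the trajectory, and \eqref{eq:peano} gives
\[
h_n^{-2}\sum_k\tau(q_k,q_{k+1})\longrightarrow-\frac1{12}\int_0^SD^3W(y)\{\dot y^{\otimes3}\}\rmd t .
\]
The integrand is the derivative of $D^2W(y)\{\dot y^{\otimes2}\}+\nr g^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:limit}
h_n^{-2}\Delta\longrightarrow\frac1{24}\big(\nr{g(S)}^2-\nr{g(0)}^2\big)-\frac1{12}D^2W(y(S))\{\dot y(S)^{\otimes2}\}.
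\end{equation}
This is the limit predicted by the modified Hamiltonian of the leapfrog scheme \cite{hlw}. It is negative by \eqref{eq:strict} and the convexity of $W$, which excludes the second alternative.

\medskip\noindent\emph{Case} (d). Here $(h,T)$ is fixed and \As{A:lip}$(2)$ holds. For the potential $\ps{\Sigma q}q/2$, we have $\tau=0$ and the proposal is $Aq+Bp$, with
\[
A=\mathcal T_T(\mathrm I-h^2\Sigma/2),\qquad B=h\,\mathcal U_{T-1}(\mathrm I-h^2\Sigma/2),
\]
where $\mathcal T_T$ and $\mathcal U_{T-1}$ are the Chebyshev polynomials of the first and second kind. By induction on $k$, the leapfrog iterates of $U$ differ from those of this quadratic potential by $o(\nr q+\nr p)$. Also $U(q)=\ps{\Sigma q}q/2+o(\nr q^2)$. Hence, as $\nr q+\nr p\to\infty$,
\begin{equation}\label{eq:gauss}
\begin{aligned}
F(q,p)&=Aq+Bp+o(\nr q+\nr p),\\
\Delta(q,p)&=\tfrac{h^2}8\big(\nr{\Sigma(Aq+Bp)}^2-\nr{\Sigma q}^2\big)+o(\nr q^2+\nr p^2).
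\end{aligned}
\end{equation}
For an eigenvalue $\lambda$ of $\Sigma$, write $h\sqrt\lambda=2\sin(\theta/2)$ with $\theta\in(0,\uppi)$. The corresponding eigenvalues of $A$ and $B$ are $\cos(T\theta)$ and $h\sin(T\theta)/\sin\theta$. As $h\notin\mathsf R_T$, we have $\sin(T\theta)\ne0$. Thus $\nr A<1$ and $B$ is invertible. Since $A$ commutes with $\Sigma$, (C1) and (C2) follow from \eqref{eq:gauss}.

Finally, let $\nr q\le K$ and $\nr{q'}\le1$. By \eqref{eq:gauss}, the continuous map $p\mapsto p-B^{-1}(F(q,p)-q')$ sends $\B(0,K')$ into itself when $K'$ is large, uniformly in $q$ and $q'$. Brouwer's theorem gives (C3).\qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:pf-sharp}

Let $\Pk$ be either $\Pk_{h,T}$ or $\Pbar_T$. Its rejection probability $\varrho$ is continuous, and $\nr{\Pk^n(q,\cdot)-\pi}_{\mathrm{TV}}\ge\varrho(q)^n$ because $\pi$ has no atoms. If $\sup\varrho=1$, the set $\{\varrho>\rho\}$ has positive measure for every $\rho<1$, so $\Pk$ is not geometrically ergodic. This is the criterion of \cite[Theorem~5.1]{rt}. Both of our counterexamples are built with the following lemma.

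\begin{lemma}\label{lem:glue}
Let $W\in C^\infty(\R)$ satisfy $W(0)=W'(0)=0$ and $W''>0$, and suppose that $W''-1$ has compact support in $\R\setminus\{0\}$. Write $\Delta^W$ for its energy error. There is $U\in C^\infty(\R)$ satisfying \As{A:rad}$(2)$, \As{A:reg}$(2)$ and \As{A:equi}, such that $U''$ has the same range as $W''$ and the following holds.
\begin{enumerate}[(i)]
\item If $\Delta^W_{h,T}(x,0)>0$ for some $x$, then $\Pk_{h,T}$ is not geometrically ergodic.
\item If there is $x$ with $\Delta^W_{s/T,T}(x,0)>0$ for all $s\in[S_1,S_2]$, then $\Pbar_T$ is not geometrically ergodic.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r_n\ge1$ with $r_{n+1}/r_n\to\infty$ such that the functions $W''(\cdot/r_n)-1$ have disjoint supports. Define $U$ by $U(0)=U'(0)=0$ and
\[
U''=1+\sum_n\{W''(\cdot/r_n)-1\}.
\]
Then $U$ is strongly convex and $|U^{(k)}(q)|\le C(1+|q|)^{2-k}$ for $k=2,3,4$, so the assumptions hold. Moreover $U''(r_n\cdot)\to W''$ pointwise and boundedly, so $r_n^{-2}U(r_n\cdot)\to W$ in $C^1_{\mathrm{loc}}(\R)$. Hence $r_n^{-2}\Delta_{h,T}(r_nx,p)\to\Delta^W_{h,T}(x,0)$ for all $h,T,x,p$. In both cases, dominated convergence gives $\varrho(r_nx)\to1$.
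\end{proof}

\noindent\emph{Part} (a). Let $f$ be the first coordinate function, centred and normalized in $L^2(\pi)$. By \As{A:rad}$(m)$, $\pi(|f|V_a)<\infty$, so the hypothesis implies $\pi(f\Pk^{2n}f)=O(\rho^{2n})$. By reversibility, the spectral theorem and Jensen's inequality, $\pi(f\Pk^{2n}f)\ge\pi(f\Pk f)^{2n}$. Hence, by \eqref{eq:basic},
\[
\rho\ge\pi(f\Pk f)\ge1-\frac12\int\E\nr{F(q,\xi)-q}^2\,\pi(\mathrm dq)\ge1-CS^2 .
\]

\noindent\emph{Part} (b). Oscillating perturbations of a Gaussian were used for mixing time lower bounds in \cite{lst}. Here we place the oscillations near the origin and match their period to the spacing of the leapfrog positions.

Let $\psi\in C_c^\infty((-1/2,1/2))$ with $\psi'(0)=-1$, and set $\Psi_0=M^{-1}\sum_{i=1}^M\psi(\cdot-i)$, with $M$ so large that $|\Psi_0''|\le\varepsilon$. Then $\sum_{i\in\mathbb Z}\Psi_0'(i)=-1$. By continuity there is an integer $K\ge2$ such that
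\begin{equation}\label{eq:comb}
\sum_{i\in\mathbb Z}\Psi_0'(\lambda i)\le-\frac12\qquad\text{for all }\lambda\in[1,K/(K-1)].
\end{equation}
Let $\Psi=\Psi_0(\cdot-K)$, which is supported in $(K,K+M+1)$, and let $W(x)=x^2/2+\Psi(x)$. By Lemma~\ref{lem:glue}(i), it suffices to find $x$ with $\Delta^W_{h,T}(x,0)>0$ when $h$ is small and $hT\in[\uppi/2+\delta,\uppi]$.

Let $\theta=2\arcsin(h/2)$ and write $\uppi/(2\theta)=k_0+\vartheta$ with $k_0\in\N$ and $\vartheta\in[0,1)$. Take $\lambda=K/(K-\vartheta)\in[1,2]$ and $x=-\lambda/h$. The leapfrog positions are $q_k=x\cos(k\theta)$ for $k\le k_0+1$, and they are nonpositive for $k\le k_0$. Thus, as $h\to0$,
\begin{equation}\label{eq:grid}
q_{k_0+i}=\lambda(i-\vartheta)+o(1)=K+\lambda(i-K)+o(1)
\end{equation}
for $i=0,1$. The recursion $q_{k+1}-2q_k+q_{k-1}=-h^2W'(q_k)$ extends \eqref{eq:grid} to $0\le i\le K+M+4$.

Let $k_1=k_0+K+M+3$. The point $q_{k_1}$ is bounded and lies to the right of the support of $\Psi$. Until the trajectory returns to this support, $q_{k_1+l}=q_{k_1}\cos(l\theta)+B\sin(l\theta)$ with $B=(\lambda+o(1))/h$. For small $h$ and $0\le l\theta\le2$, this gives
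\[
q_{k_1+l}-q_{k_1}=\sin(l\theta)\{B-q_{k_1}\tan(l\theta/2)\}\ge0,
\]
so no return occurs in that range. For small $h$ we have $0\le(T-k_1)\theta\le2$. The trajectory therefore crosses the support of $\Psi$ once and ends outside it.

The quadratic part of $W$ does not contribute to $\tau$. By \eqref{eq:energy}, \eqref{eq:grid} and \eqref{eq:comb},
\[
\Delta^W_{h,T}(x,0)=\frac{h^2}8(q_T^2-x^2)-\sum_{k=1}^{T-1}\Psi'(q_k)\frac{q_{k+1}-q_{k-1}}2\ge-\frac{\lambda^2}8+\frac\lambda2-o(1)\ge\frac38-o(1),
\]
where the term $o(1)$ does not depend on $T$.

\medskip\noindent\emph{Part} (c). The expansion \eqref{eq:gauss} holds for every $h$. If $h^2\lambda_{\max}(\Sigma)>4$ and $e$ is a corresponding unit eigenvector, then $Ae$ is a multiple of $e$ of norm greater than $1$. Hence $\Delta(re,p)\to\infty$ for every $p$ as $r\to\infty$, and $\varrho(re)\to1$. If $U$ is quadratic and $h\in\mathsf R_T$, some eigenvector $e$ satisfies $Ae=\pm e$ and $Be=0$. Then $|\ps eq|$ is constant along the chain.\qed

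\subsection{Proofs of Section~\ref{sec:random}}

\subsubsection{Proof of Proposition~\ref{prop:jitter}}\label{sec:pf-jitter}

The limit \eqref{eq:limit} is no longer available, since \As{A:equi} is not assumed and the trajectory may cross the origin. We show that the additional term in the energy error has small mean and bounded variance when the step size is random.

Suppose that the statement fails for $\eta=1/n$, for every $n$. This gives $T=T_n\to\infty$ and points $(r_nx_n,r_nv_n)$ with $r_n\to\infty$, $\nr{x_n}=1$ and $v_n\to0$. Pass to a subsequence as in Lemma~\ref{lem:blow}. Let $y_n$ solve $\ddot y_n=-\nabla U_n(y_n)$ with initial data $(x_n,v_n)$, and set
\[
f_n=\nabla U_n(y_n),\qquad\phi_n=\ps{\dot f_n}{\dot y_n}=D^2U_n(y_n)\{\dot y_n^{\otimes2}\}.
\]
Then $(y_n,\dot y_n,f_n)\to(y,\dot y,g)$ uniformly on $[0,S_2]$, and $\dot f_n$ and $\phi_n$ are uniformly bounded there. From now on $n$ is large, constants do not depend on $n$, and $q_k$, $\tau$, $\Delta$ refer to the potential $U_n$, the initial point $(x_n,v_n)$ and the step size $h=s/T$.

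\medskip\noindent\emph{Step 1: the passage near the origin.} Since $g(0)\ne0$, uniqueness of solutions shows that $y$ is not constant on any interval, and that $\dot y\neq0$ at each zero of $y$. If $y$ vanished at $t_1<t_2$ in $[0,S_2]$, Wirtinger's inequality would give
\[
\int_{t_1}^{t_2}\nr{\dot y}^2=\int_{t_1}^{t_2}\ps gy\le L\int_{t_1}^{t_2}\nr y^2\le\frac{\ts^2}{\uppi^2}\int_{t_1}^{t_2}\nr{\dot y}^2,
\]
which is impossible. So $y$ has at most one zero in $[0,S_2]$. Choose $s_0<s_1$ in $[S_1,S_2]$ such that neither $y$ nor $\dot y$ vanishes on $[s_0,s_1]$.

If $y(t_\infty)=0$ for some $t_\infty\in(0,s_0)$, then near $t_\infty$ the function $\ps{y_n}{\dot y(t_\infty)}$ has derivative at least $c$, and it vanishes at a point $t_n\to t_\infty$. Otherwise, set $t_n=t_\infty=s_0/2$. In both cases, using \eqref{eq:Un} for the second inequality,
\begin{equation}\label{eq:pass}
\nr{y_n(t)}\ge c\,|t-t_n|,\qquad|\dot\phi_n(t)|\le C/|t-t_n|,\qquad t\in[0,s_1].
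\end{equation}

\noindent\emph{Step 2: an expansion of the energy error.} Let $b_1$ and $b_2$ be the $1$-periodic functions equal to $\theta-1/2$ and $(\theta^2-\theta+1/6)/2$ for $\theta\in[0,1)$. We claim that, uniformly in $s\in[s_0,s_1]$,
\begin{equation}\label{eq:expand}
h^{-2}\Delta=\frac1{24}\big(\nr{f_n(s)}^2-\nr{f_n(0)}^2\big)-\frac1h\int_0^sb_1(t/h)\phi_n(t)\rmd t+O\Big(\frac{\log^2T}T\Big).
\end{equation}

Let $\omega_k=1\wedge(h/|kh-t_n|)$, so that $\omega_k\ge ch$ and $\sum_{k\le T}\omega_k\le C\log T$. Let $\B_k=\B(y_n(kh),Mh)$, where $M-1$ bounds the speeds $\nr{\dot y_n}$. The oscillation of $\nabla^2U_n$ on $\B_k$ is at most $C\omega_k$. Indeed, if $\nr{y_n(kh)}\ge2Mh$, this follows from \eqref{eq:pass} and the second bound in \eqref{eq:Un}. Otherwise $\omega_k\ge c$, and the first bound in \eqref{eq:Un} suffices. Consequently $\dot f_n$ and $\ps{\dot f_n}{f_n}$ oscillate by at most $C\omega_k$ on $[(k-1)h,(k+1)h]\cap[0,s]$.

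For $0<k<T$, Taylor's formula gives
\begin{multline*}
y_n(kh+h)-2y_n(kh)+y_n(kh-h)+h^2f_n(kh)\\
=-\int_{-h}^h(h-|t|)\{f_n(kh+t)-f_n(kh)-t\dot f_n(kh)\}\rmd t=O(h^3\omega_k).
\end{multline*}
The errors $e_k=q_k-y_n(kh)$ thus satisfy $e_0=0$, $e_1=O(h^3)$ and $\nr{e_{k+1}-2e_k+e_{k-1}}\le Ch^2\nr{e_k}+Ch^3\omega_k$. Summing twice gives $\nr{e_k}\le Ch^2\log T+Ch\sum_{i<k}\nr{e_i}$. By Gr\"onwall's lemma,
\begin{equation}\label{eq:global}
\max_{k\le T}\nr{e_k}\le Ch^2\log T .
\end{equation}
In particular $q_k,q_{k+1}\in\B_k$. The function $\tau$ is antisymmetric and
\[
2\nabla_{x'}\tau(x,x')=\nabla U_n(x')-\nabla U_n(x)-\nabla^2U_n(x')(x'-x),
\]
so $\nr{\nabla\tau}\le Ch\omega_k$ on $\B_k\times\B_k$. Replacing each $q_k$ by $y_n(kh)$ in \eqref{eq:energy} therefore causes an error $O(h^3\log^2T)$.

Let $\bar y_k=\{y_n(kh)+y_n(kh+h)\}/2$. Integration by parts gives
\[
\tau(y_n(kh),y_n(kh+h))=\int_{kh}^{kh+h}\ps{\dot f_n(t)}{\bar y_k-y_n(t)}\rmd t .
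\]
For $t=(k+\theta)h$ with $\theta\in[0,1)$,
\[
\bar y_k-y_n(t)=-hb_1(\theta)\dot y_n(t)-\tfrac{h^2}4\{\theta^2+(1-\theta)^2\}f_n(t)+O(h^3).
\]
The mean of $\theta^2+(1-\theta)^2$ is $2/3$, so the last integral equals
\[
-h\int_{kh}^{kh+h}b_1(t/h)\phi_n(t)\rmd t-\frac{h^2}6\int_{kh}^{kh+h}\ps{\dot f_n}{f_n}\rmd t+O(h^3\omega_k).
\]
Summing over $k$ and using $1/8-1/12=1/24$ proves \eqref{eq:expand}.

\medskip\noindent\emph{Step 3: averaging over the step size.} Let $\mathsf J_n=[t_n-1/T,t_n+1/T]\subset(0,s_0)$. Write $\phi_n=\psi_n+\chi_n$, where $\psi_n$ is continuous, affine on $\mathsf J_n$ and equal to $\phi_n$ elsewhere. By \eqref{eq:pass},
\begin{equation}\label{eq:split}
|\chi_n|\le C\mathbf 1_{\mathsf J_n},\qquad|\dot\psi_n(t)|\le C\,(T\wedge|t-t_n|^{-1}).
\end{equation}
We have $b_2'=b_1$ almost everywhere and $b_2(0)=b_2(T)=1/12$. Integrating by parts,
\[
-\frac1h\int_0^sb_1(t/h)\phi_n(t)\rmd t=-\frac{\phi_n(s)-\phi_n(0)}{12}+\int_{s_0}^sb_2(t/h)\dot\psi_n(t)\rmd t+Z_n(1/h),
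\]
where
\[
Z_n(\nu)=\int_0^{s_0}b_2(\nu t)\dot\psi_n(t)\rmd t-\nu\int_{\mathsf J_n}b_1(\nu t)\chi_n(t)\rmd t .
\]
Here $\phi_n(0)\to0$, and $\phi_n$ converges uniformly on $[s_0,s_1]$ to a nonnegative function. The integral over $[s_0,s]$ is $O(s-s_0)$. By \eqref{eq:strict} and \eqref{eq:expand}, there are therefore $\gamma>0$ and $s_2\in(s_0,s_1]$ such that, for large $n$,
\begin{equation}\label{eq:upper}
h^{-2}\Delta\le Z_n(T/s)-\gamma,\qquad s\in[s_0,s_2].
\end{equation}

Now let $\nu$ be uniformly distributed on $[T/s_2,T/s_0]$, an interval of length proportional to $T$. The function $b_2$ has a bounded primitive, so $|\E b_2(\nu t)|\le C\,(1\wedge(Tt)^{-1})$. Integration by parts in $\nu$ gives $|\E[\nu b_1(\nu t)]|\le C$ for $t\in\mathsf J_n$. By \eqref{eq:split} and $t_\infty>0$, it follows that
\[
|\E Z_n(\nu)|\le C\,T^{-1}\log T .
\]
The second term of $Z_n(\nu)$ is bounded. For the first term, use the expansion $b_2(\theta)=\sum_{l\ne0}(2\uppi l)^{-2}\rme^{2\uppi\mathrm il\theta}$. By Plancherel's theorem, its norm in $L^2(\R,\mathrm d\nu)$ is at most $C\nr{\dot\psi_n}_{L^2(0,s_0)}\le C\sqrt T$. Hence $\E[Z_n(\nu)^2]\le C$. For large $n$, the Cauchy--Schwarz inequality gives
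\[
\gamma/2\le\E[\gamma-Z_n(\nu)]\le\E[(\gamma-Z_n(\nu))_+]\le C\,\mathbb P(Z_n(\nu)\le\gamma)^{1/2}.
\]
The density of $s=T/\nu$ on $[s_0,s_2]$ is bounded and does not depend on $T$. By \eqref{eq:upper}, the set of $s\in[s_0,s_2]$ for which $\Delta\le0$ thus has Lebesgue measure at least $c$.

Finally, by \eqref{eq:global} and conservation of energy, $U_n(q_T)-U_n(x_n)\to-\nr{\dot y(s)}^2/2$ uniformly on $[s_0,s_2]$, and this limit is at most $-c$. After undoing the scaling, these two facts contradict the choice of the sequence.\qed

\subsubsection{Proof of Theorem~\ref{thm:random}}\label{sec:pf-random}

\emph{Part} (a). Let $S_2'=S_2\wedge(\ts/\sqrt L)$ and $\tilde V=1+U-\min U$. By \As{A:rad}$(2)$ and \As{A:reg}$(2)$, $cV\le\tilde V\le CV$. For every $h$ we have $U(F(q,p))-U(q)\le\Delta(q,p)+\nr p^2/2$ and $\alpha\Delta_+\le1$. Therefore
\[
\E\big[\alpha(q,\xi)\{U(F(q,\xi))-U(q)\}_+\big]\le1+d/2 .
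\]
We bound the negative part by applying Proposition~\ref{prop:jitter} to $[S_1,S_2']$. For $T\ge1/\eta$, this gives
\[
\Pbar_T\tilde V(q)-\tilde V(q)\le1+d/2-c\nr q^2\mathbf 1_{\{\nr q\ge1/\eta\}}.
\]
Hence $\Pbar_T\tilde V\le\gamma\tilde V+b$, with $\gamma<1$ and $b$ independent of $T$. Since $\ts^2<8$, Lemmas~\ref{lem:action} and \ref{lem:minor}(i) apply to $\{S_1\le hT\le S_2'\}$. They show that on each ball $\Pbar_T(q,\cdot)\ge\varepsilon\mu_0$, with $\varepsilon>0$ independent of $T$. Harris' theorem gives the result.

\medskip\noindent\emph{Part} (b). Choose $\beta$ in \eqref{eq:huber} so close to $1$ that the corresponding trajectory satisfies $y<-\beta$ on $[S_1,S_2]$. It stays in $[-3/2,3/2]$ up to time $S_2$. For small $\delta>0$, let $W_\delta(0)=W_\delta'(0)=0$, and let $W_\delta''$ be a smooth function with values in $[\delta,1]$ such that
\[
W_\delta''=1\ \text{ on }[-\beta,1]\text{ and outside }[-4,4],\qquad W_\delta''=\delta\ \text{ on }[-3,-\beta-\delta]\cup[1+\delta,3].
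\]
As $\delta\to0$, $W_\delta'$ converges to the force \eqref{eq:huber} uniformly on $[-3,3]$. So the trajectory $y_\delta$ of $W_\delta$ from $(3/2,0)$ converges to $y$ in $C^1([0,S_2])$. Uniformly in $s\in[S_1,S_2]$,
\[
\frac1{24}\big\{W_\delta'(y_\delta(s))^2-W_\delta'(3/2)^2\big\}-\frac1{12}W_\delta''(y_\delta(s))\dot y_\delta(s)^2\longrightarrow\frac{\beta^2-1}{24}>0 .
\]
Fix $\delta$ such that the left-hand side is positive on $[S_1,S_2]$. Since $W_\delta$ is smooth, the computation leading to \eqref{eq:limit} applies to it. It shows that this left-hand side is the limit of $(T/s)^2\Delta^{W_\delta}_{s/T,T}(3/2,0)$ as $T\to\infty$, uniformly in $s\in[S_1,S_2]$. Lemma~\ref{lem:glue}(ii) then provides the potential $U$.\qed

\end{document}
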